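# Attribute-efficient learning of linear threshold functions with logarithmic dependence on concentration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many examples are needed to learn a linear threshold function of $k$ out of $n$ Boolean variables, when the distribution has $L_2$-norm at most $\tau$ times that of the uniform distribution. The bound of Long and Servedio is exponential in $(\tau/\epsilon)^2$, and later structural results make it quasipolynomial. We give a polynomial-time algorithm that uses $O(k^2\log(\tau/\epsilon)\log(n/\epsilon)/\epsilon)$ examples, so learning remains attribute-efficient when $\tau$ is exponentially large. The algorithm needs the norm bound on every small set of variables, whether relevant or not. A statistical query lower bound indicates that the factor $k^2$ is necessary. When only the relevant variables are constrained, we prove a tradeoff that reaches $\mathrm{poly}(k,\tau/\epsilon,\log n)$ examples in time $n^{O(\log(\tau/\epsilon))}$.

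## 1 Introduction

A linear threshold function over $\{-1,1\}^n$ is a function of the form

$$f(x)=\mathrm{sgn}(w_0+w_1x_1+\cdots+w_nx_n)$$

with real weights. Decision lists are a special case. If $f$ depends on only $k$ variables, a learning algorithm is called *attribute-efficient* when it runs in polynomial time and uses $\mathrm{poly}(k,\log n)$ examples. Blum [2] asked for such an algorithm for decision lists.

The usual obstacle is the size of the weights. Winnow [15] needs a number of examples polynomial in the total integer weight, which can be $2^{\Theta(k)}$ for decision lists and $k^{\Theta(k)}$ in general. For decision lists, Klivans and Servedio [14] obtained subexponential sample size in superpolynomial time.

Long and Servedio [16] restricted the distribution $\mathcal D$ instead. For $S\subseteq[n]$, let $\mathcal D^S$ be the marginal on the variables in $S$, let $\mathcal U$ denote the uniform distribution, and put

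$$\tau(S)=\|\mathcal D^S\|_2/\|\mathcal U^S\|_2 .$$

They assumed $\tau(\mathrm{rel})\le\tau$, where $\mathrm{rel}$ is the set of relevant variables. They showed that smooth boosting then learns decision lists from $\mathrm{poly}(\tau/\epsilon,\log n)$ examples, and linear threshold functions from $\mathrm{poly}(k,\log n,2^{\tilde O((\tau/\epsilon)^2)})$ examples.

**The approach and results.** Call $\mathcal D$ *$(t,\tau)$-unconcentrated* if $\tau(S)\le\tau$ whenever $|S|\le t$. The assumption of [16] holds for every target with $k$ relevant variables exactly when $\mathcal D$ is $(k,\tau)$-unconcentrated.

Our main algorithm uses linear programming to list the variables that could carry the largest weight not yet accounted for. If the list is short, it lifts all restrictions on the weights of those variables and repeats. If the list is long, the linear programs have produced many different linear forms that agree with the data. These forms are rarely all close to zero, so a vote among them is accurate.

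Throughout, $\epsilon,\delta\le1/2$, logarithms are base 2, $C$ is a sufficiently large constant, and the learner is given $k$ and $\tau$. To *learn* is to output, with probability $1-\delta$, a hypothesis with error at most $\epsilon$ under $\mathcal D$. Decision lists provide an easy first case.

**Theorem 1** *Let $\mathcal D$ be $(t,\tau)$-unconcentrated with $t=\lceil2\log(2\tau/\epsilon)\rceil$. Decision lists of any length can be learned in $\mathrm{poly}(n,m)$ time from $m=O((\log(\tau/\epsilon)\log n+\log(1/\delta))/\epsilon)$ examples.*

The next theorem is our main result.

**Theorem 2** *Let $\mathcal D$ be $(t,\tau)$-unconcentrated with $t=Ck^2\log(\tau/\epsilon)$. Linear threshold functions with $k$ relevant variables can be learned in $\mathrm{poly}(n,m)$ time from*

$$m=O\!\left(\frac{k^2\log(\tau/\epsilon)\log(n/\epsilon)+\log(1/\delta)}{\epsilon}\right)$$

*examples.*

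For example, let $\mathcal D$ be uniform on an arbitrary subset of the cube of density $2^{-\Delta}$, so that we may take $\tau=2^{\Delta/2}$. The bound of [16] is doubly exponential in $\Delta$, while that of Theorem 2 is linear in $\Delta$.

If polynomial dependence on $\tau$ is acceptable, $t$ can be made independent of $k$.

**Theorem 3** *Suppose that $\tau(\mathrm{rel})\le\tau$ and that $\mathcal D$ is $(C(\tau/\epsilon)^9,\tau)$-unconcentrated. Linear threshold functions with $k$ relevant variables can be learned in $\mathrm{poly}(n,m)$ time from $m=k^2\,\mathrm{poly}(\tau/\epsilon)\log(n/\delta)$ examples.*

Theorem 1 for $\tau/\epsilon\le2^{k/2-1}$, and Theorem 3 for $k\ge C(\tau/\epsilon)^9$, assume only what [16] needs in order to learn the whole class. For an individual target, however, Theorems 1–3 constrain irrelevant variables, which [16] does not. Since $\tau(\mathrm{rel})\le2^{k/2}$ always holds, removing this constraint from Theorem 1 or 2 would solve Blum's problem for all distributions.

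Under exactly the assumption of [16], we do not obtain polynomial time and polynomial sample size simultaneously. We prove the following tradeoff instead.

**Theorem 4** *Suppose that $\tau(\mathrm{rel})\le\tau$. Let $L=\lceil2\log(\tau/\epsilon)\rceil+3$, and let $1\le d\le L$ be an integer. Linear threshold functions with $k$ relevant variables can be learned in $\mathrm{poly}(n^d,m)$ time from $m=\mathrm{poly}(k)\,(2L/d)^{O(L)}\log(n/\delta)$ examples.*

The sample size is fully polynomial when $d$ is any fixed fraction of $L$.

**Relation to Previous Work.** The best earlier bound we know follows from the robust Chow theorem of De, Diakonikolas, Feldman and Servedio [4]. Inserted into the analysis of [16], it gives $\mathrm{poly}(k,\log n)(\tau/\epsilon)^{O(\log^2(\tau/\epsilon))}$ examples. Theorem 4 improves on this for every $d$. Fully polynomial bounds are known for isotropic log-concave distributions (see e.g. [21]), but they rely on anti-concentration that fails in our setting.

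The closest relative of our main algorithm is the "iterative peeling" of Kelner, Koehler, Meka and Rohatgi [12], for sparse Gaussian regression with a known covariance that has few outlying eigenvalues. See [13] for unknown covariance. We take from [12] the idea of exempting a growing set of variables from an $\ell_1$ constraint. Here only signs are observed, and the dependencies that matter may hold on only a small part of the distribution. The label-dependent test and the vote address these difficulties.

Theorem 1 is a short analysis of Rivest's algorithm [18]. The proof of Theorem 4 follows Diakonikolas and Servedio [5] in seeking an anti-concentrated representation of the target. It also uses the Fourier method of Esseen and Halász [7, 11], an inequality of Ginibre [9], and modular reduction of weights as in [10].

## 2 Sparsification and margin bounds

Set $x_0=1$ and write $f(x)=\mathrm{sgn}(w\cdot x)$. We may assume that $w$ is supported on $\{0\}\cup\mathrm{rel}$ and that $w\cdot x$ is never zero. We write $y=f(x)$, and $\widehat{\Pr}$ for frequency in a sample of $m$ examples. For $T\subseteq\{0,\dots,n\}$, define

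$$|v|_T=\sum_{j\notin T}|v_j|.$$

Thus coordinates in $T$ are not charged. The first lemma is Maurey's sampling argument [17].

**Lemma 1** *Let $|v|_T\le B$ and let $s\ge1$ be an integer. There is a random vector $u$, equal to $v$ on $T$ and with at most $s$ other nonzero coordinates, such that $\Pr[|u\cdot x-v\cdot x|>\alpha]\le2e^{-s\alpha^2/(2B^2)}$ for each $x$ and each $\alpha>0$.*

**Proof:** If $|v|_T=0$, take $u=v$. Otherwise draw $s$ independent indices $j\notin T$ with probabilities proportional to $|v_j|$. Each draw contributes $\mathrm{sgn}(v_j)|v|_T/s$ to $u_j$. Apply Hoeffding's inequality. ∎

We also use the standard relative deviation bound [1, Theorem 5.7]. For a family of events with growth function $\Pi$, with probability at least $1-4\Pi(2m)e^{-m\eta/8}$ every event $E$ in the family satisfies

$$\Pr_{\mathcal D}[E]\le2\widehat{\Pr}[E]+\eta.\tag{1}$$

Combining these as in [19] gives a margin bound.

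**Lemma 2** *Let $a,B\ge1$ and $\eta\le1/2$, and let*

$$m\ge\frac C\eta\Big(\big(a+B^2\log(1/\eta)\big)\log(n/\eta)+\log(1/\delta)\Big).$$

*With probability $1-\delta/2$, for all $|T|\le a$, all $|v|_T\le B$ and all real $c$,*

$$\Pr_{\mathcal D}[y\,v\cdot x\le c]\le2\widehat{\Pr}[y\,v\cdot x\le c+1/32]+2\eta .$$

**Proof:** Choose $s=O(B^2\log(1/\eta))$ so that Lemma 1, with $\alpha=1/64$, has failure probability at most $\eta/3$. Put $b=\lceil a\rceil+s$, and consider the events $\{y\,u\cdot x\le c'\}$ where $u$ has at most $b$ nonzero coordinates. For each support they have VC dimension at most $b+1$. Hence $\Pi(2m)\le(n+1)^b(2em/(b+1))^{b+1}$, and (1) holds for all of them with probability $1-\delta/2$.

Given $v$, draw $u$ as in Lemma 1 and let $F=\{x:|u\cdot x-v\cdot x|>1/64\}$. Some outcome satisfies $\Pr_{\mathcal D}[F]+2\widehat{\Pr}[F]\le\eta$. Apply (1) to this $u$ with $c'=c+1/64$. ∎

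## 3 The $L_2$-norm and families of linear forms

The quantity $\tau(S)$ is the $L_2(\mathcal U)$-norm of the density of $\mathcal D^S$. By Jensen's inequality it is nondecreasing in $S$. By Cauchy–Schwarz, any event $E$ that depends only on variables in $S$ satisfies

$$\mathcal D(E)\le\tau(S)\sqrt{\mathcal U(E)}.\tag{2}$$

For $R\subseteq[n]$, call a family of vectors $(v^i)_{i\in R}$ *dominant* if

$$|v^i_i|=1\quad\text{and}\quad\sum_{j\in R\setminus\{i\}}|v^i_j|\le\frac12\qquad\text{for all }i\in R.$$

A single linear form may vanish on the entire support of $\mathcal D$. The next lemma shows that a large dominant family cannot.

**Lemma 3** *Let $(v^i)_{i\in R}$ be dominant, with $|R|=r$ and $|v^i|_T\le B$, where $B\ge1$. Suppose $\mathcal D$ is $(|T|+CrB^2,\tau)$-unconcentrated. Then with probability at least $1-2\tau2^{-r/5}$ over $x\sim\mathcal D$, at least $r/20$ indices $i$ satisfy $|v^i\cdot x|>1/8$.*

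**Proof:** First let $(u^i)_{i\in R}$ be any dominant family. Fix $R'\subseteq R$ and the coordinates of $x$ outside $R'$. At most one setting of the remaining coordinates makes $|u^i\cdot x|\le1/4$ for all $i\in R'$. Indeed, if two settings differ at $i$, their values of $u^i\cdot x$ differ by at least $2-2\cdot\frac12=1$.

Let $E$ be the event that $|u^i\cdot x|\le1/4$ for at least $0.9r$ indices. There are at most $2^{0.47r}$ subsets $R'$ of size at least $0.9r$. Therefore $\mathcal U(E)\le2^{0.47r}2^{-0.9r}\le2^{-0.4r}$.

Now obtain $u^i$ from $v^i$ by Lemma 1, preserving the coordinates in $T\cup R$. Choose $s=O(B^2)$ so that an error greater than $1/8$ has probability at most $1/40$. The new family is dominant and involves at most $|T|+r+rs$ variables. By (2), every outcome satisfies $\mathcal D(E)\le\tau2^{-r/5}$.

Suppose $x$ violates the conclusion of the lemma. By Markov's inequality, with probability at least $1/2$ no more than $r/20$ of the errors at $x$ exceed $1/8$. In that case $x\in E$. Averaging over $x$ shows that the violating points have probability at most $2\tau2^{-r/5}$. ∎

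## 4 Learning decision lists

The proof of Theorem 1 shows the basic idea in its simplest form. The learner may choose irrelevant variables, because any long enough sequence of consistent rules covers most of the distribution.

**Proof of Theorem 1:** Repeat the following step at most $t$ times. If all remaining examples have the same label, make that label the default and stop. Otherwise choose a literal satisfied by a nonempty set of remaining examples that all have the same label. Append the corresponding rule and delete those examples.

A suitable literal always exists: take the first literal of the target that some remaining example satisfies. Any suitable literal is nonconstant on the remaining examples, so its variable has not been used before.

There are at most $3(4n+1)^t$ possible outputs. For the stated $m$, a union bound shows that, with probability $1-\delta$, the output makes an incorrect prediction on at most an $\epsilon/2$ fraction of $\mathcal D$. If it has no default, it fails to predict only when $t$ literals on distinct variables are all false. By (2) this has probability at most $\tau2^{-t/2}\le\epsilon/2$. ∎

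## 5 Witnesses for linear threshold functions

Fix a sample, an integer $1\le K\le k$, and a set $T\ni0$. A *witness* for a variable $i\notin T$ is a vector $v$ such that

$$|v_i|=1,\qquad|v|_T\le K,\qquad y\,v\cdot x\ge-1/16\ \text{ for every example }(x,y).\tag{3}$$

Two linear programs, one for each sign of $v_i$, find a witness in polynomial time if one exists. We first show that the heaviest relevant variable outside $T$ passes this test.

**Lemma 4** *Let $i$ maximize $|w_i|$ over $i\notin T$, and suppose $w_i\ne0$.*

*(a) If $K=k$, then $i$ has a witness.*

*(b) If $K<k$, scale $w$ so that the $K$th largest of $|w_1|,\dots,|w_n|$ is $1$. Then $i$ has a witness provided $|w_i|>16k$.*

**Proof:** For (a), take $w/|w_i|$. For (b), keep $w_0$ and the $K$ largest other weights, set the rest to zero, and divide by $|w_i|$. The resulting form differs from $w\cdot x/|w_i|$ by at most $k/|w_i|<1/16$. Outside $T$ it has at most $K$ nonzero coefficients, each of magnitude at most $1$. ∎

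Many irrelevant variables may pass the test too. In that case we extract a dominant family, by an elementary submatrix selection of the kind used in restricted invertibility [3].

**Lemma 5** *Given witnesses $v^i$ for $N=8Kr$ different variables, we can find in polynomial time a dominant family consisting of $r$ of them.*

**Proof:** Define the cost of an index set to be the sum of $|v^i_j|$ over ordered pairs of distinct members. The initial cost is at most $KN$. In a set of size $s$, deleting a random index multiplies the expected cost by $1-2/s$. Repeatedly deleting the best index therefore leaves $2r$ indices of cost at most

$$KN\cdot\frac{2r(2r-1)}{N(N-1)}\le\frac{4Kr^2}{N}=\frac r2 .$$

At most $r$ of these indices have off-diagonal row sum greater than $1/2$. Keep $r$ of the others. ∎

## 6 Putting it all together

Let $r=\lceil5\log(4\tau/\epsilon)\rceil$. The algorithm has parameters $K$ and $B_0$ and uses a single sample.

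1. Set $T=\{0\}$.
2. Repeat $K$ times: compute the set $I$ of variables outside $T$ that have witnesses.
   - If $|I|<8Kr$, add $I$ to $T$.
   - Otherwise use Lemma 5 to find a dominant family $(v^i)_{i\in R}$ of size $r$, and halt with the hypothesis
   $$h(x)=\mathrm{sgn}\Big(\sum_{i\in R:\ |v^i\cdot x|>1/8}\mathrm{sgn}(v^i\cdot x)\Big).$$
3. Minimize the sample average of the hinge loss $\max(0,1-y\,v\cdot x)$ subject to $|v|_T\le B_0$. Output $\mathrm{sgn}(v\cdot x)$.

The running time is $\mathrm{poly}(n,m)$, and $|T|\le1+8K^2r$ throughout. Choose $m$ as in Lemma 2 with

$$a=1+8K^2r,\qquad B=\max(K,B_0),\qquad\eta=\epsilon/160,$$

and assume that the conclusion of that lemma holds.

**Lemma 6** *Suppose $\mathcal D$ is $(CK^2r,\tau)$-unconcentrated. If the algorithm halts in Step 2, then $h$ has error at most $\epsilon$.*

**Proof:** By Lemma 3, at least $r/20$ forms vote, except with probability $\epsilon/2$. By (3) and Lemma 2 with $c=-1/8$, each form casts an incorrect vote with probability at most $2\eta$. If at least $r/20$ forms vote and $h$ errs, then at least $r/40$ votes are incorrect. Markov's inequality bounds the probability of this by $80\eta=\epsilon/2$. ∎

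It remains to choose the parameters and analyze Step 3.

**Proof of Theorem 2:** Take $K=k$ and $B_0=0$. The sample size is as stated, and Lemma 6 applies. By Lemma 4(a), each completed round adds a relevant variable to $T$, unless all are already present. If Step 3 is reached, then $|w|_T=0$, so a large multiple of $w$ is feasible and has zero loss. The minimizer therefore has $y\,v\cdot x\ge1$ on every example. Lemma 2 with $c=0$ bounds its error by $2\eta$. ∎

**Proof of Theorem 3:** Let $K=\lceil(16\tau/\epsilon)^4\rceil$. If $K\ge k$, apply Theorem 2. Otherwise take $B_0=17kK$. The sample size is as stated, and Lemma 6 applies because $K^2r=O((\tau/\epsilon)^9)$.

Scale $w$ as in Lemma 4(b). Fewer than $K$ variables have weight of magnitude greater than $16k$, so all of them are in $T$ if Step 3 is reached. Hence $|w|_T\le16kK+k\le B_0$.

Erdős [6] showed that a uniformly signed sum with at least $K$ coefficients of magnitude at least $1$ lies in any given open interval of length $2$ with probability at most $\binom K{\lfloor K/2\rfloor}2^{-K}\le K^{-1/2}$. Applying (2) to the relevant variables gives

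$$\Pr_{\mathcal D}[|w\cdot x|<1]\le\tau K^{-1/4}\le\epsilon/16 .$$

By a Chernoff bound, with probability $1-\delta/2$ the sample hinge loss of $w$ is at most $\epsilon/8$. The minimizer then satisfies $\widehat{\Pr}[y\,v\cdot x\le1/32]\le\epsilon/4$. Lemma 2 bounds its error by $\epsilon/2+2\eta\le\epsilon$. ∎

## 7 Arbitrary irrelevant variables

To prove Theorem 4, we represent $f$ by a low-degree polynomial that is rarely small. The *weight* of a polynomial is the sum of the magnitudes of its coefficients. In this section $N=k+1$, $w\in\mathbb R^N$, and $x$ is uniform on $\{-1,1\}^N$. We restore $x_0=1$ at the end. For real $a$, write $\|a\|$ for the distance from $a$ to the nearest integer.

Let $\mathcal C$ be the cone of functions $\psi(z)=\kappa z^2+\sum_j\lambda_j\sin^2(a_jz)$ with $\kappa,\lambda_j\ge0$ and $\sum_j\lambda_j<\infty$. It contains

$$|\sin az|=\frac8\pi\sum_{j\ge1}\frac{\sin^2(jaz)}{4j^2-1}.$$

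When $\kappa>0$, put $Z(\psi)=\int_{\mathbb R}e^{-\psi}$, and let $\langle\cdot\rangle_\psi$ denote expectation under the density $e^{-\psi}/Z(\psi)$. We need the following form of Ginibre's inequality [9], and include his argument.

**Lemma 7** *For $\psi,\psi',\chi\in\mathcal C$, where $\psi$ has $\kappa>0$, we have $\langle\chi\rangle_{\psi+\psi'}\le\langle\chi\rangle_\psi$ and $\langle e^{-\chi}\rangle_{\psi+\psi'}\ge\langle e^{-\chi}\rangle_\psi$.*

**Proof:** We show that any $\chi,\chi'\in\mathcal C$ have nonnegative covariance under every such $\psi$. By linearity, assume each is $z^2$ or $\sin^2(az)$. The covariance is a positive multiple of

$$\iint(\chi(z)-\chi(z'))(\chi'(z)-\chi'(z'))e^{-\psi(z)-\psi(z')}\,dz\,dz' .$$

Substitute $z=u+v$ and $z'=u-v$. Each difference becomes $4uv$ or $\sin(2au)\sin(2av)$. The exponential becomes a positive constant times

$$e^{-2\kappa u^2}e^{-2\kappa v^2}\exp\Big(\sum_j\lambda_j\cos(2a_ju)\cos(2a_jv)\Big).$$

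Expanding the last factor expresses the integrand as a nonnegative combination of functions $F(u)F(v)$. Each has nonnegative integral.

The first inequality now follows by differentiating $\langle\chi\rangle_{\psi+s\psi'}$ in $s$. The second follows from the first and the identity $\ln\langle e^{-\chi}\rangle_\psi=-\int_0^1\langle\chi\rangle_{\psi+s\chi}\,ds$. ∎

If $w\cdot x$ is often small, then many multiples of $w$ are close to integer vectors in the $\ell_1$-norm. The next lemma makes this quantitative.

**Lemma 8** *Suppose $\Pr[|w\cdot x|\le1]\ge2^{-L}$. Let $\sigma\ge2$ be a power of two, and put*

$$\varphi(z)=\exp\Big(-\pi z^2-\sigma\sum_i|\sin\pi w_iz|\Big),\qquad M=L\log\sigma+\log N.$$

*Then $\int\varphi\ge2^{-O(M)}$.*

**Proof:** Let $A(z)=\frac12\sum_i\sin^2(\pi w_iz)$ and $g(\lambda)=-\ln Z(\pi z^2+\lambda A)$. The function $g$ is nondecreasing and concave, with $g(0)=0$. Moreover $g(1)=O(L)$, since

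$$Z(\pi z^2+A)\ge\int e^{-\pi z^2}\prod_i\cos(\pi w_iz)\,dz=\mathbf E\,e^{-\pi(w\cdot x)^2/4}\ge2^{-L}/3.$$

For $0\le j\le\lceil\log(\sigma N)\rceil$, define

$$\lambda_j=\min(1,\sigma2^{-j}),\qquad\psi_j(z)=\pi(2^jz)^2+\lambda_jA(2^jz),\qquad e_j=\langle\psi_j\rangle_{\psi_j}.$$

Rescaling $z$, and then using Lemma 7 and concavity, gives

$$e_j\le\tfrac12+\lambda_jg'(\lambda_j)\le\tfrac12+2\big(g(\lambda_j)-g(\lambda_j/2)\big).$$

There are $1+\log\sigma$ terms with $\lambda_j=1$, and the remaining differences telescope. Thus $\sum_je_j=O(M)$.

Let $\Psi_j=\psi_0+\cdots+\psi_j$, and let $\Psi$ be the full sum. Since $\psi_j\le4\psi_{j-1}$, Jensen's inequality and Lemma 7 give

$$\ln\frac{Z(\Psi_{j-1})}{Z(\Psi_j)}\le\langle\psi_j\rangle_{\Psi_{j-1}}\le4e_{j-1}.$$

Hence $Z(\Psi)\ge2^{-O(M)}$. Lemma 7 also gives $\langle\Psi\rangle_\Psi\le\sum_je_j=O(M)$.

If $\sigma\|a\|>1/N$, then some $j$ in our range has $2^j\|a\|\in[1/4,1/2]$. For that $j$ we have $2\lambda_j\sin^2(\pi2^ja)\ge\min(1,\sigma\|a\|)$. Consequently the numbers $q_i=\langle\min(1,\sigma\|w_iz\|)\rangle_\Psi$ satisfy

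$$\sum_iq_i\le1+4\langle\Psi\rangle_\Psi=O(M).$$

Put $H=\{i:q_i>1/8\}$, so that $|H|=O(M)$, and let $\chi_i=\sigma|\sin\pi w_iz|$. For $i\notin H$ we have $\langle e^{-\chi_i}\rangle_\Psi\ge1-\pi q_i\ge e^{-2\pi q_i}$. Repeated use of Lemma 7 yields

$$\int\varphi\ \ge\ Z\Big(\Psi+\sum_i\chi_i\Big)\ \ge\ Z(\Psi)\,\big\langle e^{-\sum_{i\in H}\chi_i}\big\rangle_{\pi z^2}\prod_{i\notin H}\langle e^{-\chi_i}\rangle_\Psi\ \ge\ 2^{-O(M)}b,$$

where $b$ is the measure of $\{z\in[-1,1]:\|w_iz\|\le1/\sigma\text{ for all }i\in H\}$.

It remains to bound $b$. Fixing the coordinates outside $H$ suitably shows that, for uniform $X\in\{0,1\}^H$, the sum $w_H\cdot X$ lies in some unit interval with probability at least $2^{-L}$. Let $V,V'$ be independent and uniform on $\{0,\dots,\sigma-1\}^H$. Expanding $V$ in binary shows that $w_H\cdot V$ lies in some interval of length $\sigma-1$ with probability at least $\sigma^{-L}$. It therefore lies in some unit interval with probability at least $\sigma^{-L-1}$. Using the formula for a geometric sum,

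$$e^{-\pi}\sigma^{-2L-2}\le\mathbf E\,e^{-\pi(w_H\cdot(V-V'))^2}\le\int e^{-\pi z^2}\prod_{i\in H}\min\big(1,(2\sigma\|w_iz\|)^{-2}\big)\,dz .$$

Partition $\mathbb R$ according to $\lfloor z\rfloor$ and the residues $\lfloor\sigma w_iz\rfloor\bmod\sigma$ for $i\in H$. Differences of points in one cell lie in the set defining $b$, so each cell has measure at most $b$. The suprema of the integrand over the cells sum to at most $2^{O(|H|+1)}$. Thus $b\ge2^{-O(M)}$. ∎

We now combine the fractional parts of these multiples into a polynomial.

**Lemma 9** *Suppose $w\cdot x$ is never zero, $\Pr[|w\cdot x|\le1]\ge2^{-L}$, and $W=\|w\|_1\ge1$. Put $J=3+\log W$. For $1\le d\le L$ there is a polynomial $P$ of degree at most $d$ that has the sign of $w\cdot x$ and satisfies $|P(x)|\ge\min(1,|w\cdot x|)$ on the whole cube, with*

$$\log\mathrm{weight}(P)=O\big(L\log(2L/d)+\log N+(L/d)\log J\big).\tag{4}$$

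*For $d=1$, $P$ is a linear form.*

**Proof:** Let $\varphi$ be as in Lemma 8, with $\sigma$ chosen below, and let $\beta=\int\varphi$. Since $-\ln\varphi\in\mathcal C$, we have $\varphi(z)=\mathbf E\,e^{2\pi iz\xi}$, where $\xi$ is a Gaussian plus an independent symmetric compound Poisson variable. For $u>0$, Fourier inversion gives

$$Q(u):=\Pr[|\xi|\le u]=\int\varphi(z)\frac{\sin2\pi uz}{\pi z}\,dz,$$

and also

$$Q(u)\ge\mathbf E\max\Big(0,1-\frac{2|\xi|}u\Big)=\frac u2\int\varphi(z)\Big(\frac{\sin(\pi uz/2)}{\pi uz/2}\Big)^2dz\ge\frac u5\int_{|z|\le1/u}\varphi.\tag{5}$$

By Lemma 7 and Markov's inequality, at least half the mass of $\varphi$ lies in $[-1,1]$. So (5) and monotonicity give $Q(u)\ge\beta\min(1,u)/10$.

For $0<u\le W$ we also have

$$\int\varphi(z)\min(u,1/|z|)\,dz\le10JQ(u),\qquad\int e^{-\pi z^2}\min(u,1/|z|)\,dz\le2J\min(1,u).\tag{6}$$

The second bound is direct integration. For the first, cover $\mathbb R$ by $\{|z|>1\}$, $\{|z|\le1/u\}$, and at most $1+\log W$ shells $\{2^{j-1}/u<|z|\le2^j/u\}$ with $j\ge1$. Each region contributes at most $10Q(u)$, by the lower bound on $Q$ or by (5).

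Set $\rho=d/(60(80J)^{1/d})$. Let $p$ interpolate $\sin2\pi s$ at $d+1$ distinct points of $[-2\rho,2\rho]$, including all integers in that interval. If $|s|\le\rho$, an integer nearest to $s$ is a node. The interpolation remainder formula therefore gives

$$|p(s)-\sin2\pi s|\le\frac{(2\pi)^{d+1}(3\rho)^d}{(d+1)!}\|s\|\le\frac{2\pi\|s\|}{80J}.\tag{7}$$

Let $\theta(z)$ be $zw$ minus a nearest integer vector, and let $G=\{z:\|\theta(z)\|_1\le\rho\}$. Define

$$P_0(x)=\int_G\varphi(z)\frac{p(\theta(z)\cdot x)}{\pi z}\,dz .$$

Put $u=|w\cdot x|$. Since $\theta(z)\cdot x\equiv z\,w\cdot x\pmod1$, we have $\|\theta(z)\cdot x\|\le\min(u|z|,1)$. Outside $G$ we have $\varphi(z)\le e^{-2\sigma\rho-\pi z^2}$. Thus (6) and (7) imply

$$|P_0(x)-\mathrm{sgn}(w\cdot x)Q(u)|\le\Big(\frac14+\frac{40Je^{-2\sigma\rho}}\beta\Big)Q(u).\tag{8}$$

Let $a=(L+\log(NJ))/\rho\ge1$, and let $\sigma$ be the least power of two exceeding $Ca^2$. Lemma 8 gives $\ln(160J/\beta)=O(a\rho\log\sigma)$, which is at most $2\sigma\rho$ for large $C$. The right side of (8) is then at most $Q(u)/2$. So $P=20P_0/\beta$ has the required sign and magnitude. For $d=1$ it is a linear form, because $p(0)=0$.

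For $z\in G$, Newton's interpolation formula with first node $0$ bounds the weight of $p(\theta(z)\cdot x)$ by

$$\sum_{j=1}^d\frac{(2\pi)^j}{j!}\|\theta(z)\|_1(3\rho)^{j-1}\le2\pi e^d\min(W|z|,\rho).$$

By (6), $P_0$ has weight at most $4de^dJ$. Finally,

$$\log\sigma=O\Big(\log(2L/d)+\frac{\log J}d+\frac{\log(NJ)}L\Big),$$

so Lemma 8 gives (4). ∎

**Proof of Theorem 4:** We first bound $J$ by choosing the representation carefully. Call a linear form *admissible* if it has the same signs as the homogeneous form of the target on $\{-1,1\}^N$, and has magnitude less than $1$ with probability less than $2^{-L}$. Let $W^*\ge1$ be the infimum of the weights of admissible forms. Take an admissible $w$ of weight at most $2W^*$, and scale it down as far as admissibility allows. Then $\Pr[|w\cdot x|\le1]\ge2^{-L}$.

Lemma 9 with $d=1$ produces another admissible form. Hence

$$J\le4+\log W^*=O(L\log2L+\log N+L\log J),$$

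which implies $J=O((L+\log N)^2)$. It follows that $(L/d)\log J=O(L\log(2L/d)+\log N)$. Applying Lemma 9 with the given $d$, we obtain a polynomial $P$ of weight at most $\Lambda=N^{O(1)}(2L/d)^{O(L)}$, with the correct signs and with $\Pr[|P|<1]<2^{-L}$.

Now set $x_0=1$. By (2), the expected hinge loss of $P$ under $\mathcal D$ is at most $\tau2^{(1-L)/2}\le\epsilon/2$. Use linear programming to minimize the sample hinge loss over all polynomials in $x_1,\dots,x_n$ of degree at most $d$ and weight at most $\Lambda$. With probability $1-\delta$, the sample and expected hinge losses of all these polynomials differ by $O(\Lambda\sqrt{(d\log n+\log(1/\delta))/m})$ [20, Chapter 26]. For the stated $m$ this is at most $\epsilon/4$. Since hinge loss bounds classification error, the minimizer has error at most $\epsilon$. ∎

## 8 Is the quadratic dependence on $k$ needed?

Exhaustive search needs a sample that is only linear in $k$. We give evidence that an efficient algorithm with logarithmic dependence on $\tau$ cannot match this.

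The oracle $\mathrm{VSTAT}(m)$ of [8] models access to $m$ examples. Given a $[0,1]$-valued function of $(x,y)$ with mean $q$, it returns $q$ to within $\max(1/m,\sqrt{q(1-q)/m})$. The proof below uses the pairwise correlation method of that paper.

**Proposition 5** *For each integer $c\ge1$ there is $C_c$ such that the following holds for odd $k\ge C_c$ and $n\ge k^4$. No algorithm making $n^c$ queries to $\mathrm{VSTAT}(k^2/C_c)$ learns $k$-variable majorities, with $\epsilon=1/4$ and $\delta=1/3$, under all distributions with $\tau([n])=O(k^{1/4})$.*

**Proof:** Put $j=2c+4$ and $m=k^2/C_c$. A greedy choice gives at least $(n/k^2)^j\ge n^{c+2}$ sets $S$ of size $k$ whose pairwise intersections have size less than $j$. Let $\mathcal D_S$ be uniform on $\{x:|\sum_{i\in S}x_i|=1\}$, with label $y=\sum_{i\in S}x_i$. This set has density $\Theta(k^{-1/2})$, so $\tau([n])=O(k^{1/4})$.

Write the density of $(x,y)$ relative to the uniform distribution as $1+g_S$. Taking expectations under the uniform distribution, $\mathbf E g_S^2=O(\sqrt k)$. Given $y$ and the variables in $S\cap S'$, the functions $g_S$ and $g_{S'}$ are independent. The conditional mean of $1+g_S$ is a product of fewer than $j$ factors $1+O(j/k)$, by the formula for sampling without replacement. Hence $|\mathbf E g_Sg_{S'}|=O(j^4/k^2)\le1/(4m)$ for $S\ne S'$.

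Answer each query $\phi$ with its uniform mean $q$. Suppose this answer is invalid for $S$, under which the mean is $q_S$. Then $\Delta=|q_S-q|=|\mathbf E\phi g_S|$ satisfies

$$\mathrm{Var}\,\phi\le q(1-q)\le q_S(1-q_S)+\Delta\le2m\Delta^2 .$$

If this occurs for $b$ sets with the same sign of $q_S-q$, then Cauchy–Schwarz applied to the sum of their $g_S$ gives

$$\frac{b^2}{2m}\le O(b\sqrt k)+\frac{b^2}{4m}.$$

So $b=O(k^{5/2})$. Treat the error indicator of the final hypothesis, whose uniform mean is $1/2$, as one further query. For each choice of its random bits, the algorithm then succeeds on only $O(n^ck^{5/2})$ of the sets. This is a vanishing fraction of them. ∎
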